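\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{cons}[theo]{Construction}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Tip of the Shark Fin -- When the Studentized Filtered Derivative of a Point Process Locates a Change Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiple filter test locates rate changes of a point process at the maxima of a filtered derivative process that is studentized with local parameter estimates. Near a change point this process follows a deterministic curve, the distorted shark fin function. We ask whether the tip of the fin lies at the change point. Let the rates differ by a factor $r>1$, and let $\kappa_s$ and $\kappa_f$ be the squared coefficients of variation of the slower and the faster renewal process. We show that the tip lies at the change point if and only if
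\begin{align*}
(r-2)\,\kappa_f\;\le\;(r^2+2)\,\kappa_s+(r-1)^2 .
\end{align*}
For windows of order $n$, the estimation error is of order $1$ under strict inequality, $n^{2/3}$ under equality and $n$ otherwise. In the last case the detection algorithm reports two change points, both in the wrong place.

We then determine all smooth transformations of the rate $\lambda$ that remove this failure. They leave the rejection threshold unchanged. A power $\lambda^p$ qualifies if and only if
\begin{align*}
-1\le p\le -1/2 ,
\end{align*}
which excludes the square root and the logarithm. If the two windows extend to the ends of the recording, only the mean life time $1/\lambda$ qualifies, up to affine maps.
\end{abstract}

\section{Introduction}
Many change point estimators maximize a two-sample statistic over the position of the split, see \citet{CH} for an overview. For renewal processes, the filtered derivative compares the numbers of events in two adjacent windows \citep{SE}. The multiple filter test (MFT) of \citet{M14} divides this difference by a local estimate of its standard deviation and takes the successive maximizers as change point estimates. \citet{MS} studied the resulting process $G$ near a change point $c$. With known parameters, its systematic part is the shark fin function $\Lambda$, which is extremal at $c$. Parameter estimation multiplies $\Lambda$ by a distortion $\Delta$. Since $\Delta_c=1$, they suggest that the distortion typically leaves change point estimation unaffected. Whether $\Delta\Lambda$ is extremal at $c$ seems not to have been asked.

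Later consistency results do not cover this question. \citet{KK} obtain localization rates for renewal processes, but they use the local variance only to decide significance, and they maximize the unstudentized statistic. For mean changes in time series, \citet{EK} also treat a particular local variance estimator. For general moving Wald statistics, \citet[Theorem 3.2]{KR} show that the error is smaller than one window length.

Here we locate the tip of $\Delta\Lambda$ for all parameters (section \ref{sec:tip}). This gives a necessary and sufficient condition for consistency of the original algorithm. When the condition fails, the limiting error can be any fraction of the window length. We then compare the windows on a transformed scale $g(\lambda)$ and characterize the scales that locate every rate change (section \ref{sec:scale}). On these scales the error is bounded in probability, under second moments only.

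Two related phenomena are known. The behavior of a Wald statistic far from the null hypothesis depends on the parametrization \citep{HD,V}. Further, \citet{DVW} found inconsistent argmax estimators among change point statistics based on U-statistics. In our case the expected numerator of $G$ is asymptotically a hat with its tip at $c$, and the failure is caused by the studentization alone.

\section{The Filtered Derivative on a Scale}\label{sec:fd}
\subsection{Notation and behavior under the null hypothesis}
A renewal process (RP) $\Phi$ has i.i.d.\ positive life times $\xi_1,\xi_2,\ldots$ with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Its events are $S_l=\xi_1+\cdots+\xi_l$, $l\ge1$, and its counting process is $(N_u)_{u\ge0}$. We set $S_0:=0$ and use the parameters
\begin{align*}
\lambda:=\frac1\mu,\qquad \kappa:=\frac{\sigma^2}{\mu^2},\qquad q:=\frac{\E[\xi_1^2]}{\mu}=\frac{1+\kappa}{\lambda},\qquad v:=\frac{\sigma^2}{\mu^3}=\kappa\lambda=\lambda^2q-\lambda .
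\end{align*}
Every pair $(\lambda,\kappa)\in(0,\infty)^2$ is attained by gamma distributed life times. Quantities that belong to an RP $\Phi_i$ carry the index $i$. The model is that of \citet{M14}.

\begin{cons}\label{cons}
Let $h>0$ and $0=c_0<c_1<\cdots<c_{k+1}=T$, with all gaps at least $2h$. Let $\Phi_1,\ldots,\Phi_{k+1}$ be independent RPs with $\lambda_i\ne\lambda_{i+1}$, and set
\begin{align*}
\Phi^{(n)}:=\bigcup_{i=1}^{k+1}\Phi_i|_{(nc_{i-1},nc_i]},\qquad n=1,2,\ldots
\end{align*}
For $k=1$ we write $c:=c_1$.
\end{cons}

For $t\in\tau_h:=[h,T-h]$ we consider a left window $(a(t),t]$ and a right window $(t,b(t)]$, where
\begin{align*}
a(t):=\theta(t-h),\qquad b(t):=\theta(t+h)+(1-\theta)T ,
\end{align*}
and $\theta\in[0,1]$ is fixed. The main case $\theta=1$ gives the sliding windows of the MFT. The case $\theta=0$ splits the entire recording at $t$, as a CUSUM statistic does.

For $w\in\{le,ri\}$ let $\ell_w$ be the length of the window. After stretching the window by $n$, let $\hat\lambda_w$ be its number of events divided by $n\ell_w$. Let $\hat\mu_w$ and $\hat\sigma_w^2$ be the sample mean and the corrected sample variance of the life times with both ends in it, and put $\hat v_w:=\hat\sigma_w^2/\hat\mu_w^3$.

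\begin{defi}
A scale is a function $g\in C^2(0,\infty)$ with $g'>0$. The filtered derivative on the scale $g$ is
\begin{align}\label{G}
G_t^{(n)}:=\sqrt n\;\frac{g(\hat\lambda_{ri})-g(\hat\lambda_{le})}{\big(g'(\hat\lambda_{ri})^2\,\hat v_{ri}/\ell_{ri}+g'(\hat\lambda_{le})^2\,\hat v_{le}/\ell_{le}\big)^{1/2}},\qquad t\in\tau_h .
\end{align}
It is set to zero if a window contains fewer than three events or if the denominator vanishes. The power scales are $g_p(\lambda):=\lambda^p/p$ for $p\ne0$, and $g_0:=\log$.
\end{defi}

For $\theta=1$, the rate scale $g_1$ gives the process $G^{(n)}$ of \citet{MS}. The scale $g_{-1}$ gives Welch's statistic for the life times, except that $1/\hat\lambda_w$ stands in for $\hat\mu_w$. Welch's statistic is used by \citet{M19} for windows that hold a fixed number of observations.

By the functional limit theorem for counting processes \citep[Theorem 14.6]{B},
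\begin{align}\label{fclt}
\sup_{u\le T}|N_{i,nu}-n\lambda_iu|=O_P(\sqrt n).
\end{align}
For $k=0$ both $\hat\lambda_w$ therefore tend to $\lambda_1$ uniformly. By the mean value theorem, a change of scale then multiplies $G^{(n)}$ by a factor $1+o_P(1)$, uniformly in $t$. For $\theta=1$ and $g=g_1$, \citet[Theorem 3.1]{M14} prove the weak convergence
\begin{align*}
G^{(n)}\stackrel{d}{\longrightarrow}\big((W_{t+h}-2W_t+W_{t-h})/\sqrt{2h}\big)_{t\in\tau_h}
\end{align*}
in Skorokhod topology, where $W$ is a standard Brownian motion. Hence this limit, and with it the asymptotic rejection threshold of the MFT, is the same on all scales.

\subsection{The fin and the change point estimates}
Let $\lambda_w=\lambda_w(t)$ and $q_w=q_w(t)$ be the averages over the window $w$ of the step functions that equal $\lambda_i$ and $q_i$ on $(c_{i-1},c_i]$. Put $v_w:=\lambda_w^2q_w-\lambda_w$. This is positive by Jensen's inequality, because $q_i>1/\lambda_i$. We call the continuous function
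\begin{align}\label{Psi}
\Psi_t:=\frac{g(\lambda_{ri})-g(\lambda_{le})}{\big(g'(\lambda_{ri})^2\,v_{ri}/\ell_{ri}+g'(\lambda_{le})^2\,v_{le}/\ell_{le}\big)^{1/2}},\qquad t\in\tau_h,
\end{align}
the fin. For $\theta=1$ and $g=g_1$, the function $\sqrt n\,\Psi$ is the distorted shark fin function $\Delta\Lambda^{(n)}$ of \citet{MS}.\footnote{In the closed formula for $\sigma^2_{ri}$ in the arXiv version, $(\mu_1+\mu_2)^2$ should read $(\mu_1-\mu_2)^2$. The last display of their appendix agrees with our expression.} In that case, part (a) of the next proposition is essentially theirs.

Let $I\subset\tau_h$ be a compact interval. We say that $\Psi$ has a \emph{sharp tip} at $t_0\in I$ on $I$ if $\Psi_{t_0}\ne0$ and, for some $\beta>0$,
\begin{align}\label{sharp}
|\Psi_t|\le|\Psi_{t_0}|-\beta|t-t_0|\qquad\text{for all }t\in I.
\end{align}
If $t_0$ is the unique maximizer of $|\Psi|$ on $I$, it suffices to check this near $t_0$.

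\begin{prop}\label{prop:lim}
For every scale and every $\theta$ the following hold as $n\to\infty$.
\begin{itemize}
\item[(a)] $\sup_{t\in\tau_h}|n^{-1/2}G^{(n)}_t-\Psi_t|\to0$ in probability.
\item[(b)] If $\Psi$ has a sharp tip as in (\ref{sharp}), then
\begin{align*}
\sup_{t\in I}\Big\{n^{-1/2}\big(|G^{(n)}_t|-|G^{(n)}_{t_0}|\big)+\tfrac\beta2|t-t_0|\Big\}=O_P(1/n).
\end{align*}
\end{itemize}
\end{prop}

For the proof see Appendix \ref{app:lim}.

For $k=1$, let $\hat c$ be any random point of $\tau_h$ at which $|G^{(n)}|$ is within $n^{-1/2}$ of its supremum. The tolerance is needed only for $\theta<1$, where the supremum may not be attained. On the time axis of the data, the estimation error is $n(\hat c-c)$.

For $\theta=1$ and unknown $k$ we use the single filter algorithm (SFA) of \citet{M14}. It reports the smallest maximizer of $|G^{(n)}|$, deletes its open $h$-neighborhood from $\tau_h$, and continues as long as the maximum exceeds a threshold $Q_n$. We assume $Q_n\to\infty$ and $Q_n=o(\sqrt n)$. With a fixed threshold, the estimates described below are the first ones that the algorithm reports.

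\begin{coro}\label{cor:est}
(a) Let $k=1$. The distance from $\hat c$ to the set of maximizers of $|\Psi|$ tends to zero in probability. If $\Psi$ has a sharp tip at $c$ on $\tau_h$, then $n(\hat c-c)=O_P(1)$.

(b) Let $\theta=1$, and let $\Psi$ have a sharp tip at $c_i$ on $[c_i-h,c_i+h]$ for $i=1,\ldots,k$. With probability tending to one the SFA reports exactly $k$ points $\hat c_1<\cdots<\hat c_k$, and $n(\hat c_i-c_i)=O_P(1)$.
\end{coro}

\noindent\textbf{Proof of Corollary \ref{cor:est}:}
Part (a) is immediate from Proposition \ref{prop:lim}. For (b), let $\hat c_i$ be the smallest maximizer of $|G^{(n)}|$ on $[c_i-h,c_i+h]$. By the same proposition, $n(\hat c_i-c_i)=O_P(1)$, and $|G^{(n)}_{\hat c_i}|$ is of order $\sqrt n$.

Put $I_i:=\{t:|t-c_i|\le h-n^{-1/2}\}$. Outside $\bigcup_iI_i$ we have $\lambda_{ri}-\lambda_{le}=O(n^{-1/2})$. The denominator in (\ref{G}) converges uniformly to a positive function (Lemma \ref{lem:e}). Thus (\ref{fclt}) gives
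\begin{align}\label{outside}
\sup\Big\{|G_t^{(n)}|:t\in\tau_h\setminus\textstyle\bigcup_iI_i\Big\}=O_P(1).
\end{align}
If $|\hat c_i-c_i|<n^{-1/2}$, the open $h$-neighborhood of $\hat c_i$ contains $I_i$ and meets no other $I_j$. So with probability tending to one the SFA reports the points $\hat c_i$ and then stops.\hfill$\Box$

\section{The Tip of the Distorted Fin}\label{sec:tip}
This section concerns the original statistic with one change point, so that $g=g_1$, $\theta=1$ and $k=1$. The indices $s$ and $f$ mark the slower and the faster of the two processes, in either order. We set $r:=\lambda_f/\lambda_s>1$ and
\begin{align*}
\chi:=(r-2)\kappa_f-(r^2+2)\kappa_s-(r-1)^2 .
\end{align*}

\subsection{The position of the tip}
\begin{theo}\label{thm:tip}
The function $|\Psi|$ has a unique maximizer $t^*$. On the side of the faster process it decreases strictly for $0\le|t-c|\le h$, with nonzero slope at $c$.
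\begin{itemize}
\item[(a)] If $\chi<0$, then $t^*=c$ and the tip is sharp.
\item[(b)] If $\chi=0$, then $t^*=c$, and the slope at $c$ vanishes on the side of the slower process.
\item[(c)] If $\chi>0$, then $t^*$ lies on the side of the slower process, and $|t^*-c|=(1-x^*)h$. Here $x^*$ is the unique positive solution of
\begin{align}\label{cubic}
\Big(\frac{1+\kappa_f}{r}-1-\kappa_s\Big)\,x\,\big((r-1)^2x^2-1\big)=(r-1)(1+2\kappa_s)\,x+4\kappa_s .
\end{align}
For fixed $r>2$ and $\kappa_s$, the possible values of $|t^*-c|/h$ fill the interval $\big(0,\frac{r-2}{r-1}\big)$.
\end{itemize}
\end{theo}

\noindent\textbf{Proof of Theorem \ref{thm:tip}:}
For $|t-c|\ge h$ we have $\Psi_t=0$. Otherwise, put $(i,j)=(1,2)$ on the flank $t\le c$ and $(i,j)=(2,1)$ on the flank $t\ge c$. One window belongs entirely to $\Phi_i$. In the other one, the fraction $x:=1-|t-c|/h$ belongs to $\Phi_j$. With $\rho:=\lambda_j/\lambda_i$ and $\delta:=\lambda_i(q_j-q_i)=(1+\kappa_j)/\rho-1-\kappa_i$, equation (\ref{Psi}) becomes
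\begin{align*}
\Psi_t^2=h\lambda_i(\rho-1)^2\frac{x^2}{V(x)},\qquad
V(x):=\kappa_i+\big(1+(\rho-1)x\big)^2(1+\kappa_i+\delta x)-1-(\rho-1)x .
\end{align*}
Hence
\begin{align}\label{slope}
\frac{\partial}{\partial x}\log|\Psi|=-\frac{\Pi(x)}{2xV(x)},
\end{align}
where $\Pi(x):=xV'(x)-2V(x)$. The quadratic term of $V$ cancels, and we find
\begin{align*}
\Pi(x)&=\delta(\rho-1)^2x^3-\big[\delta+(\rho-1)(1+2\kappa_i)\big]x-4\kappa_i,\\
\Pi(1)&=(\rho-2)\kappa_j-(\rho^2+2)\kappa_i-(\rho-1)^2 .
\end{align*}
The square bracket equals $((\rho-1)^2+\kappa_j)/\rho+(2\rho-3)\kappa_i$, which exceeds $-3\kappa_i$. So if $\delta\le0$, then $\Pi\le-\kappa_i<0$ on $[0,1]$. If $\delta>0$, then $\Pi$ is strictly convex on $[0,\infty)$, negative at zero and unbounded above. It then has exactly one positive zero $x^*$, and $\Pi'(x^*)>0$. Consequently:
\begin{itemize}
\item If $\Pi(1)<0$, then $\Pi<0$ on $[0,1]$.
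\item If $\Pi(1)\ge0$, then $\delta>0$, and $\Pi$ changes from negative to positive at $x^*\le1$. Equality holds if and only if $\Pi(1)=0$.
\end{itemize}
On the side of the faster process we have $\rho<1$, so that $\Pi(1)<0$. On the other side we have $\rho=r$ and $\Pi(1)=\chi$, and $\Pi(x)=0$ is equation (\ref{cubic}). By (\ref{slope}), this proves all claims except the last.

Since $\delta>0$ in case (c), equation (\ref{cubic}) forces $x^*>1/(r-1)$. Conversely, for every $x\in(1/(r-1),1)$ it has a solution $\kappa_f>0$.\hfill$\Box$\\

A displaced tip requires $r>2$ and $\kappa_f>(r-1)^2/(r-2)\ge4$. Thus the tip is sharp and correctly placed if \emph{the rates differ by a factor of at most two, or the faster process has a coefficient of variation of at most two}. Neither constant can be increased: take $\kappa_f$ large for the first, and $r=3$ with $\kappa_s$ small for the second. We also have $\chi<0$ whenever $\kappa_f\le\kappa_s$. This makes precise the suggestion of \citet{MS} that the distortion is typically harmless. The exceptions occur when the faster process fires in bursts.

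On $[c_i-h,c_i+h]$ the fin depends only on $\Phi_i$ and $\Phi_{i+1}$. By Corollary \ref{cor:est}, the original SFA is therefore consistent for any $k$ if $\chi<0$ at all change points.

\subsection{The estimation error}
The three cases of Theorem \ref{thm:tip} lead to three orders of the error. We state them for a rate increase. For a decrease, left and right are exchanged in the statement and in the proof.

Suppose $\chi\ge0$, with $x^*=1$ if $\chi=0$. Let $f_w\in\mathbb R^2$ be the gradient of
\begin{align*}
\log(\lambda_{ri}-\lambda_{le})-\tfrac12\log\big(\lambda_{ri}^2q_{ri}-\lambda_{ri}+\lambda_{le}^2q_{le}-\lambda_{le}\big)
\end{align*}
with respect to $(\lambda_w,q_w)$, evaluated at $t^*$. For a life time $\xi$ of $\Phi_i$ put $\zeta_i:=(1-\lambda_i\xi,\ \xi^2-q_i\xi)$. With $\Pi$ and $V$ taken on the side of the slower process, define
\begin{align*}
\gamma&:=\frac{\Pi'(x^*)}{4h^2x^*V(x^*)}>0,\\
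\omega^2&:=\frac{\lambda_1\Var(f_{le}\cdot\zeta_1)+\lambda_1\Var((f_{le}-f_{ri})\cdot\zeta_1)+\lambda_2\Var(f_{ri}\cdot\zeta_2)}{h^2}.
\end{align*}

\begin{theo}\label{thm:err}
Let $\lambda_1<\lambda_2$. If $\chi<0$, then $n(\hat c-c)=O_P(1)$. If $\chi\ge0$ and the life times have finite fourth moments, then $\omega>0$ and, with a two-sided standard Brownian motion $W$,
\begin{align*}
n^{1/3}(\hat c-c)&\stackrel{d}{\longrightarrow}(\omega/\gamma)^{2/3}\,\operatorname*{arg\,max}_{u\le0}\,(W_u-u^2)&&\text{if }\chi=0,\\
n^{1/3}(\hat c-t^*)&\stackrel{d}{\longrightarrow}(\omega/\gamma)^{2/3}\,\operatorname*{arg\,max}_{u\in\mathbb R}\,(W_u-u^2)&&\text{if }\chi>0 .
\end{align*}
\end{theo}

The last argmax has the distribution of \citet{Ch}. The proof in Appendix \ref{app:err} follows the usual scheme of cube root asymptotics \citep{KP}.

\paragraph{A Second, Spurious Change Point}
If the tip is displaced, the neighborhood deleted by the SFA no longer covers the fin.

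\begin{coro}\label{cor:two}
Let $\chi>0$. With probability tending to one the SFA reports exactly two change points. They converge in probability to $t^*$ and to the point at distance $h$ from $t^*$ on the other side of $c$.
\end{coro}

\noindent\textbf{Proof of Corollary \ref{cor:two}:}
Let $t^*<c$, the other case being symmetric. The first estimate tends to $t^*\in(c-h,c)$. After the deletion, the remaining part of $[c-h,c+h]$ is an interval whose left end tends to $t^*+h\in(c,c+h)$. Since $|\Psi|$ decreases strictly on $[c,c+h]$, Proposition \ref{prop:lim}(a) shows that a second point is reported and that it tends to $t^*+h$. With probability tending to one the two deleted intervals cover $[c-h,c+h]$. The algorithm then stops by (\ref{outside}), whose proof did not use a sharp tip.\hfill$\Box$\\

As an example, let gamma life times of shape $20$ and event rate $1$ be followed by gamma life times of shape $1/20$ and event rate $5$. Then $\Pi(x)=50.4x^3-7.55x-0.2$ and $x^*\approx0.40$. For $T=1000$, $c=500$ and $h=150$, the two estimates converge to approximately $410$ and $560$. Adding larger windows does not remove them, because the multiple filter algorithm of \citet{M14} accepts all estimates of its smallest window.

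\section{The Scale -- Removing the Displacement}\label{sec:scale}
We return to a general scale $g$ and a general $\theta\in[0,1]$. For rates $u\ne\lambda$ define
\begin{align}\label{E}
E_g(u,\lambda):=(\lambda-u)\frac{\partial}{\partial\lambda}\log\frac{|g(\lambda)-g(u)|}{\lambda g'(\lambda)}
=(\lambda-u)\Big(\frac{g'(\lambda)}{g(\lambda)-g(u)}-\frac1\lambda-\frac{g''(\lambda)}{g'(\lambda)}\Big).
\end{align}

\begin{theo}\label{thm:scale}
Let $k=1$, fix $T,h,c$ and $\theta$, and let $\mathcal R\subset(0,\infty)$ be an interval. For a scale $g$ the following are equivalent.
\begin{itemize}
\item[(i)] $\hat c\to c$ in probability, for all RPs $\Phi_1,\Phi_2$ with distinct rates in $\mathcal R$.
\item[(ii)] $n(\hat c-c)=O_P(1)$ for all such RPs.
\item[(iii)] $\Psi$ has a sharp tip at $c$ on $\tau_h$ for all such RPs.
\item[(iv)] $E_g(u,\lambda)\ge1-\theta/2$ for all distinct $u,\lambda\in\mathcal R$.
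\end{itemize}
\end{theo}

\noindent\textbf{Proof of Theorem \ref{thm:scale}:}
Corollary \ref{cor:est} gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is clear. For the other implications we use that $\Psi^{-2}$ is an affine function of $(\kappa_1,\kappa_2)$.

Choose $(i,j)$ as in the proof of Theorem \ref{thm:tip}, and put $d:=|t-c|$. Let $\ell$ be the length of the window that belongs entirely to $\Phi_i$. Let $\ell'$ be the length of the other window, and $x$ the fraction of it that belongs to $\Phi_j$. If $\ell_0$ and $\ell_0'$ denote the lengths at $t=c$, then
\begin{align*}
\ell=\ell_0-(1-\theta)d,\qquad \ell'=\ell_0'+(1-\theta)d,\qquad x\ell'=\max(\ell_0'-\theta d,0).
\end{align*}
If $x=0$, then $\Psi_t=0$. So let $x>0$. In this case $1-x=d/\ell'$ and $\ell'=\ell_0'/(\theta+(1-\theta)x)$.

The mixed window has rate $\lambda:=(1-x)\lambda_i+x\lambda_j$, and its value $v_w=\lambda^2(q_w-1/\lambda)$ equals
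\begin{align*}
\lambda^2\Big[(1-x)\frac{\kappa_i}{\lambda_i}+x\frac{\kappa_j}{\lambda_j}+J_t\Big],\qquad
J_t:=x(1-x)\frac{(\lambda_j-\lambda_i)^2}{\lambda_i\lambda_j\lambda}.
\end{align*}
Therefore
\begin{align}\label{dec}
\Psi_t^{-2}=\kappa_iA_t+\kappa_jB_t+\Big((1-x)\frac{\kappa_i}{\lambda_i}+J_t\Big)R_t,
\end{align}
where
\begin{align*}
A_t:=\frac{\lambda_ig'(\lambda_i)^2}{\ell\,(g(\lambda)-g(\lambda_i))^2},\qquad
R_t:=\frac{\lambda^2g'(\lambda)^2}{\ell'\,(g(\lambda)-g(\lambda_i))^2},\qquad
B_t:=\frac{xR_t}{\lambda_j}.
\end{align*}
None of $A,B,J,R$ depends on $\kappa_1$ or $\kappa_2$. We have $J_t\ge0=J_c$. We also have $A_t\ge A_c$, because $\ell\le\ell_0$ and $g$ is monotone. Finally, $x\,\partial\lambda/\partial x=\lambda-\lambda_i$ gives
\begin{align}\label{B}
x\frac{\partial}{\partial x}\log B=1+\frac{(1-\theta)x}{\theta+(1-\theta)x}-2E_g(\lambda_i,\lambda)\;\le\;2-\theta-2E_g(\lambda_i,\lambda),
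\end{align}
with equality at $x=1$.

Assume (iv). Then $B$ is nonincreasing in $x$, so that $B_t\ge B_c$. By (\ref{dec}),
\begin{align*}
\Psi_t^{-2}-\Psi_c^{-2}\ge\frac{\kappa_iR_t}{\lambda_i\ell'}\,|t-c|
\end{align*}
on both flanks. Since $R$ is positive and continuous, $c$ is the unique maximizer of $|\Psi|$ and the tip is sharp. This is (iii).

If (iv) fails, choose $\lambda_1,\lambda_2\in\mathcal R$ with $E_g(\lambda_1,\lambda_2)<1-\theta/2$. By the case of equality in (\ref{B}), there is a $t<c$ close to $c$ with $B_t<B_c$. For any $\kappa_1$ and all sufficiently large $\kappa_2$, equation (\ref{dec}) gives $|\Psi_t|>|\Psi_c|$. By Corollary \ref{cor:est}(a), statement (i) fails.\hfill$\Box$\\

The term $J$ is the inflation of the sample variance by the difference of the two means. It only sharpens the tip. The displacement is due to $B$. For the original statistic, $B$ is proportional to $\lambda^2/x$, which is smallest when the mixed window has twice the rate of the other window. This explains the threshold $r=2$ in section \ref{sec:tip}.

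We call a scale \emph{faithful} if the conditions of Theorem \ref{thm:scale} hold with $\mathcal R=(0,\infty)$.

\begin{theo}\label{thm:power}
\begin{itemize}
\item[(a)] The power scale $g_p$ is faithful if and only if $-1\le p\le-1+\theta/2$. For sliding windows this is the range $-1\le p\le-1/2$.
\item[(b)] For $\theta=0$, the faithful scales are exactly the functions $\alpha_0-\alpha_1/\lambda$ with $\alpha_0\in\mathbb R$ and $\alpha_1>0$.
\item[(c)] Every faithful scale is bounded above.
\end{itemize}
\end{theo}

\noindent\textbf{Proof of Theorem \ref{thm:power}:}
(a) With $\rho=\lambda/u$, definition (\ref{E}) gives
\begin{align}\label{Ep}
\frac1{E_{g_p}(u,\lambda)}=\frac{\rho(\rho^p-1)}{p(\rho-1)}=\int_0^1\Big(y+\frac{1-y}\rho\Big)^{-p-1}dy ,
\end{align}
where $(\rho^p-1)/p$ means $\log\rho$ if $p=0$. For $p<-1$ the integral tends to infinity as $\rho\to0$. For $p\ge-1$ it is nondecreasing in $\rho$ and tends to $\int_0^1y^{-p-1}dy$ as $\rho\to\infty$. Hence $\inf E_{g_p}=-p$ for $-1\le p<0$, and $\inf E_{g_p}=0$ for all other $p$. Now apply (iv).

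(b) For fixed $\lambda$ and $u\to\lambda$, Taylor's formula yields
\begin{align*}
E_g(u,\lambda)=1-(\lambda-u)\Big(\frac1\lambda+\frac{g''(\lambda)}{2g'(\lambda)}\Big)+o(|\lambda-u|).
\end{align*}
Since $\lambda-u$ takes both signs, $E_g\ge1$ forces $g''/g'=-2/\lambda$, that is, $g'=\alpha_1\lambda^{-2}$. Conversely, these scales have $E_g\equiv1$.

(c) We have $E_g\ge1/2$. So $(g(\lambda)-g(1))/(\lambda g'(\lambda)\sqrt{\lambda-1})$ is nondecreasing for $\lambda>1$. The derivative of $\log(g(\lambda)-g(1))$ is therefore $O(\lambda^{-3/2})$, which is integrable at infinity.\hfill$\Box$\\

Combining this with Corollary \ref{cor:est}(b), we obtain a version of the SFA that needs no condition on the parameters.

\begin{coro}
Let $\theta=1$ and $-1\le p\le-1/2$. In every model of Construction \ref{cons}, the SFA on the scale $g_p$ reports exactly $k$ change points with probability tending to one, and $n(\hat c_i-c_i)=O_P(1)$ for all $i$. For every other $p$ this fails in some model with $k=1$.
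\end{coro}

For $\theta=1$ and $p>-1/2$, Theorem \ref{thm:scale} also gives the largest rate ratio $r_p$ up to which all changes are located consistently. It is the value of $\rho$ at which (\ref{Ep}) equals two. For the rate, its square root and its logarithm we find
\begin{align*}
r_1=2,\qquad r_{1/2}=(3+\sqrt5)/2,\qquad r_0\approx4.92 .
\end{align*}

For $\theta=0$ the rate scale can fail without any bursts. Let $T=2$ and $c=1$, and let gamma life times of shape $20$ and event rate $1$ be followed by a Poisson process of rate $2$. Then $\Psi_c^{-2}=2.05$, whereas $\Psi_{3/4}^{-2}\approx1.94$.

Theorem \ref{thm:power}(c) shows that faithfulness has a price. For fixed $\Phi_1$, the height of the fin on a faithful scale stays bounded as $\lambda_2\to\infty$. On the rate scale it is unbounded if $\kappa_2$ is held fixed.

\section{Summary}
The distortion caused by local parameter estimation can move the tip of the shark fin away from the change point. This happens exactly if
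\begin{align*}
(r-2)\kappa_f>(r^2+2)\kappa_s+(r-1)^2 ,
\end{align*}
and the single filter algorithm then replaces the change point by two false ones. Under the reverse strict inequality, its error is bounded in probability.

The displacement depends on the scale on which the windows are compared, although the null limit does not. A scale locates all rate changes if and only if $E_g\ge1-\theta/2$. For sliding windows, the admissible powers range from the square root of the mean life time to the mean life time itself. Up to affine maps, the latter is the only scale that works for all window schemes considered here.

All results are asymptotic, for fixed parameters and change points at least $2h$ apart. They do not say which faithful scale is preferable in finite samples.

\appendix
\section{Appendix}
Put $\phi(\xi):=(1,\xi^2,\xi)$. For an RP let $P_l:=\sum_{j\le l}\phi(\xi_j)$ and $m:=(\lambda,q,1)$, so that $\E[\phi(\xi_1)]=\mu m$. For a window $w$, let $n\hat y_w$ be the sum of $\phi(\xi)$ over the life times of $\Phi^{(n)}$ with both ends in the stretched window. Let $y_w:=\ell_w(\lambda_w,q_w,1)$, and set
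\begin{align*}
\hat z_t:=(\hat y_{le},\hat y_{ri},t,1/n),\qquad z_t:=(y_{le},y_{ri},t,0),\qquad e_t:=\hat z_t-z_t .
\end{align*}
If $\hat y_w=(y_1,y_2,y_3)$ and the window has at least three events, then
\begin{align*}
\hat\lambda_w=\frac{y_1+1/n}{\ell_w},\qquad \hat v_w=\frac{y_1}{y_1-1/n}\Big(\frac{y_1^2y_2}{y_3^3}-\frac{y_1}{y_3}\Big).
\end{align*}
At $z_t$ these expressions take the values $\lambda_w$ and $v_w$. Hence there is a $C^1$ function $H$ on a neighborhood of the compact Lipschitz curve $(z_t)_{t\in\tau_h}$ such that
\begin{align}\label{H}
\Psi_t=H(z_t)\qquad\text{and}\qquad n^{-1/2}G_t^{(n)}=H(\hat z_t),
\end{align}
the latter whenever $\hat z_t$ lies in this neighborhood. For $g=g_1$ the function $H$ is infinitely differentiable. The letter $C$ denotes constants that do not depend on $n$ or $\varepsilon$.

\subsection{Proof of Proposition \ref{prop:lim}}\label{app:lim}
Outline: We first prove a law of large numbers that starts at an arbitrary time and runs in both directions. It bounds the increments of $e$. The bound is then carried over to $G^{(n)}$ by (\ref{H}).

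\begin{lemm}\label{lem:lln}
For an RP and $\varepsilon>0$, the following two families, indexed by $u\ge0$, are tight:
\begin{align*}
\xi_{N_u+1}\qquad\text{and}\qquad
\sup_{u'\ge0}\ \max_{l\in\{N_{u'},N_{u'}+1\}}\big\{|P_l-P_{N_u}-(u'-u)m|-\varepsilon|u'-u|\big\}.
\end{align*}
\end{lemm}

\noindent\textbf{Proof:}
Write $\nu:=N_u$. The renewal measure $U:=\sum_{l\ge0}P(S_l\in\cdot)$ satisfies $U((u-y,u])\le U([0,y])\le C(1+y)$. Thus
\begin{align*}
P(\xi_{\nu+1}>y)=\E\big[U((u-\xi_1,u]);\,\xi_1>y\big]\le C\,\E[1+\xi_1;\,\xi_1>y],
\end{align*}
which proves the first claim.

Let $X_j:=\phi(\xi_j)-\mu m$. By the strong law, $Z:=\sup_{l\ge0}\{|X_1+\cdots+X_l|-\varepsilon l\}$ is finite almost surely. Since $\nu+1$ is a stopping time, the same supremum formed with $X_{\nu+2},X_{\nu+3},\ldots$ has the law of $Z$. The event $\{\nu=j\}=\{S_j\le u<S_{j+1}\}$ is invariant under reversal of $\xi_1,\ldots,\xi_j$. So the supremum formed with the finite sequence $X_\nu,X_{\nu-1},\ldots,X_1$ is stochastically dominated by $Z$. Together with the first claim, this gives a tight family $K=K_u\ge0$ with
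\begin{align}\label{index}
|P_l-P_\nu-(l-\nu)\mu m|\le K+\varepsilon|l-\nu|\qquad\text{for all }l\ge0 .
\end{align}

We may assume $\varepsilon\le\mu/2$. For $l=N_{u'}$ we have $S_l-S_{\nu+1}\le u'-u\le S_{l+1}-S_\nu$. The last coordinate of (\ref{index}) therefore yields
\begin{align}\label{time}
|u'-u-(l-\nu)\mu|\le2K+2\mu+\varepsilon|l-\nu| .
\end{align}
In particular $|l-\nu|\le C(|u'-u|+K+1)$. Inserting this bound and (\ref{time}) into (\ref{index}), we obtain for $l\in\{N_{u'},N_{u'}+1\}$
\begin{align*}
|P_l-P_\nu-(u'-u)m|\le C(K+1)+C\varepsilon|u'-u| .
\end{align*}
As $\varepsilon$ can be arbitrarily small, the second claim follows.\hfill$\Box$

\begin{lemm}\label{lem:e}
We have $\sup_{t\in\tau_h}|e_t|\to0$ in probability. For all $t_0\in\tau_h$ and $\varepsilon>0$,
\begin{align*}
\sup_{t\in\tau_h}\big\{|e_t-e_{t_0}|-\varepsilon|t-t_0|\big\}=O_P(1/n).
\end{align*}
\end{lemm}

\noindent\textbf{Proof:}
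For a window $w=(a,b]$, let $a_i$ and $b_i$ be the points of $[c_{i-1},c_i]$ closest to $a$ and $b$. The life times counted in $\hat y_w$ are those of the processes $\Phi_i$ inside $(na_i,nb_i]$, and at most $k$ further ones that bridge a change point. The part of a bridging life time in the $i$th section is no longer than one of the life times of $\Phi_i$ that cover $nc_{i-1}$ and $nc_i$. These are $O_P(1)$ by Lemma \ref{lem:lln}. Hence, uniformly over all windows,
\begin{align}\label{rep}
n(\hat y_w-y_w)=\sum_{i=1}^{k+1}\Big[\big(P_{i,N_{i,nb_i}}-nb_im_i\big)-\big(P_{i,l_i}-na_im_i\big)\Big]+O_P(1),
\end{align}
where $l_i:=\min(N_{i,na_i}+1,N_{i,nb_i})\in\{N_{i,na_i},N_{i,na_i}+1\}$.

Lemma \ref{lem:lln} with $u=0$ bounds (\ref{rep}) by $C\varepsilon n+O_P(1)$ for every $\varepsilon>0$. This proves the first claim. For the second, apply the lemma with $u$ equal to the values of $na_i$ and $nb_i$ at $t_0$, and note that $a_i$ and $b_i$ are $1$-Lipschitz in $t$.\hfill$\Box$\\

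\noindent\textbf{Proof of Proposition \ref{prop:lim}:}
Part (a) follows from (\ref{H}), Lemma \ref{lem:e} and uniform continuity of $H$ near the curve.

For (b) assume $\Psi_{t_0}>0$, and otherwise replace $H$ by $-H$. Given $\varepsilon\in(0,1)$, choose a ball around $z_{t_0}$ on which $H>0$ and $|\nabla H-\nabla H(z_{t_0})|\le\varepsilon$. There is an $\eta>0$ such that, with probability tending to one, this ball contains $z_t$ and $\hat z_t$ for all $|t-t_0|\le\eta$. On this event the mean value theorem and Lemma \ref{lem:e} give, uniformly in such $t$,
\begin{align*}
\big|H(\hat z_t)-H(\hat z_{t_0})-(\Psi_t-\Psi_{t_0})\big|
&\le\big(|\nabla H(z_{t_0})|+1\big)|e_t-e_{t_0}|+2\varepsilon|z_t-z_{t_0}|\\
&\le C\varepsilon|t-t_0|+O_P(1/n).
\end{align*}
We fix $\varepsilon$ with $C\varepsilon\le\beta/2$. Then (\ref{sharp}) yields the claim for $|t-t_0|\le\eta$. By (a) and (\ref{sharp}), the supremum over the other $t\in I$ is negative with probability tending to one.\hfill$\Box$

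\subsection{Proof of Theorem \ref{thm:err}}\label{app:err}
Outline: Near $t^*$ we write $e$ in terms of centered random walks at the three window ends. We then show that $\log G^{(n)}$ behaves like a Brownian motion minus a parabola, and pass to the maximizers.\\

\noindent\textbf{Proof of Theorem \ref{thm:err}:}
The case $\chi<0$ follows from Theorem \ref{thm:tip} and Corollary \ref{cor:est}. Let $\chi\ge0$, and let $I$ be a small compact interval that is a neighborhood of $t^*$ relative to $(c-h,c]$. Below, $u$ ranges over $\mathbb R$ if $\chi>0$ and over $(-\infty,0]$ if $\chi=0$.

\medskip\noindent\underline{The increments of $e$:}\\
The random walk $M_{i,l}:=P_{i,l}-S_{i,l}m_i$ has centered, square integrable steps distributed as $(\zeta_i,0)$. Because of the fourth moments, the longest life time of $\Phi_i$ that meets $[0,nT]$ is $o_P(n^{1/4})$. So (\ref{rep}) gives, uniformly in $t\in I$,
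\begin{align}\label{walks}
\begin{split}
n(\hat y_{le}-y_{le})&=M_{1,j_2(t)}-M_{1,j_1(t)}+o_P(n^{1/4}),\\
n(\hat y_{ri}-y_{ri})&=M_{2,j_4(t)}-M_{1,j_3(t)}+M_{1,N_{1,nc}}-M_{2,N_{2,nc}}+o_P(n^{1/4}).
\end{split}
\end{align}
By (\ref{fclt}), the random indices $j_1,\ldots,j_4$ differ from $n\lambda_1(t-h)$, $n\lambda_1t$, $n\lambda_1t$ and $n\lambda_2(t+h)$ by $O_P(\sqrt n)$, uniformly in $t$. In particular, Kolmogorov's inequality gives $e_{t^*}=O_P(n^{-1/2})$.

For a deterministic index $l^*$ and $\varepsilon,y>0$, we apply the same inequality on the ranges $|l-l^*|\le jn^{2/3}$, $j\ge1$, and find
\begin{align*}
P\Big(\sup_{l\ge0}\big\{|M_{i,l}-M_{i,l^*}|-\varepsilon(l-l^*)^2/n\big\}>yn^{1/3}\Big)\le\sum_{j\ge1}\frac{2j\,\E|\zeta_i|^2}{(y+\varepsilon(j-1)^2)^2}.
\end{align*}
The right side tends to zero as $y\to\infty$. We take for $l^*$ the integer parts of $n\lambda_1(t^*-h)$, $n\lambda_1t^*$ and $n\lambda_2(t^*+h)$. The corresponding indices $l$ in (\ref{walks}) satisfy $(l-l^*)^2/n\le Cn(t-t^*)^2+O_P(1)$. Hence, for every $\varepsilon>0$,
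\begin{align}\label{quad}
\sup_{t\in I}\big\{|e_t-e_{t^*}|-\varepsilon(t-t^*)^2\big\}=O_P(n^{-2/3}).
\end{align}

Next we apply Donsker's theorem to blocks of order $n^{2/3}$ around the three indices $l^*$. For large $n$ these blocks involve disjoint sets of life times. The index errors $O_P(\sqrt n)$ are negligible on this scale, since the limits are continuous. Thus the window coordinates of $n^{2/3}(e_{t^*+un^{-1/3}}-e_{t^*})$ converge in law, uniformly on compact sets of $u$, to
\begin{align}\label{donsker}
\big(W^{(2)}_u-W^{(1)}_u,\ W^{(3)}_u-W^{(2)}_u\big).
\end{align}
Here $W^{(1)},W^{(2)},W^{(3)}$ are independent two-sided Brownian motions in $\mathbb R^3$. Per unit time, the first two have the covariance of $\sqrt{\lambda_1}(\zeta_1,0)$, and the third has that of $\sqrt{\lambda_2}(\zeta_2,0)$. The last two coordinates of $e_t-e_{t^*}$ vanish.

\medskip\noindent\underline{The local limit of the statistic:}\\
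The function $F:=\log H$ is smooth on a ball around $z_{t^*}$. We insert the intermediate point $z_t+e_{t^*}$ and use that $\nabla F$ is Lipschitz. With probability tending to one this gives, for all $t\in I$,
\begin{align}\label{exp}
F(\hat z_t)-F(\hat z_{t^*})=\log\frac{\Psi_t}{\Psi_{t^*}}+\nabla F(\tilde z_t)\cdot(e_t-e_{t^*})+O\big(|e_{t^*}|\,|t-t^*|\big),
\end{align}
where $|\tilde z_t-z_t|\le\sup_{t'}|e_{t'}|$. By (\ref{slope}) and $\Pi(x^*)=0$, the first term is $-\gamma(t-t^*)^2(1+o(1))$ as $t\to t^*$ in $I$. For every $\varepsilon>0$, the last term is bounded by $\varepsilon(t-t^*)^2+O_P(1/n)$. If $I$ is small enough, (\ref{quad}) therefore yields, uniformly on $I$,
\begin{align}\label{tight}
F(\hat z_t)-F(\hat z_{t^*})\le-\tfrac\gamma2(t-t^*)^2+O_P(n^{-2/3}).
\end{align}
At $z_{t^*}$, the gradient of $F$ in the first two coordinates of $y_w$ is $f_w/h$. So (\ref{donsker}) and (\ref{exp}) give, uniformly on compact sets,
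\begin{align}\label{local}
n^{2/3}\big(F(\hat z_{t^*+un^{-1/3}})-F(\hat z_{t^*})\big)\stackrel{d}{\longrightarrow}\omega W_u-\gamma u^2 .
\end{align}

\medskip\noindent\underline{Positivity of $\omega$:}\\
Write $f_{ri}=(\alpha,-\alpha')$. By definition, $\alpha'>0$. The slope of $\Psi$ on $I$ vanishes at $t^*$, which means $\alpha(\lambda_2-\lambda_1)=\alpha'(q_2-q_1)$. We have $q_2>q_1$ because $\delta>0$, and thus $\alpha>0$. As a function of the life time, $f_{ri}\cdot\zeta_2$ is therefore a strictly concave quadratic polynomial that is positive at zero. It has only one positive root. Since $\sigma_2^2>0$, the centered variable $f_{ri}\cdot\zeta_2$ does not vanish almost surely, and so $\omega>0$.

\medskip\noindent\underline{The maximizers:}\\
By Corollary \ref{cor:est}(a), $\hat c\to t^*$ in probability. For $\chi>0$ this implies $P(\hat c\in I)\to1$.

For $\chi=0$ we must also exclude $\hat c>c$. By Theorem \ref{thm:tip}, $\Psi$ has a sharp tip at $c$ on $[c,c+h]$. Proposition \ref{prop:lim}(b) shows that on this interval $n^{-1/2}|G^{(n)}|$ exceeds its value at $c$ by at most $O_P(1/n)$. To the left of $c$, it exceeds that value by an amount of order $n^{-2/3}$. This follows from (\ref{local}), because $\sup_{-1\le u\le0}(\omega W_u-\gamma u^2)>0$ almost surely. Hence $P(\hat c\in I)\to1$ in this case too.

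On this event $\hat c$ maximizes $F(\hat z_t)$ over $I$ up to $O_P(1/n)$. By (\ref{tight}), $n^{1/3}(\hat c-t^*)$ is tight. The limit in (\ref{local}) is continuous, tends to $-\infty$, and has an almost surely unique maximizer, being Gaussian with nondegenerate increments \citep[Lemma 2.6]{KP}. Under locally uniform convergence in law to such a process, every tight sequence of maximizers up to $o_P(1)$ converges in law to its maximizer \citep[Theorem 3.2.2]{VW}. Thus $n^{1/3}(\hat c-t^*)$ converges to the maximizer of $\omega W_u-\gamma u^2$. Brownian scaling gives the factor $(\omega/\gamma)^{2/3}$.\hfill$\Box$

\end{document}
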